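# Lasserre Hierarchy, Gap Amplification, and the $\sqrt{\log n}$ Barrier for Vertex Cover, 2CNF Deletion and Vertex Separators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of Arora, Rao and Vazirani approximates Vertex Cover within $2-\Omega(1/\sqrt{\log n})$. It approximates Minimum 2CNF Deletion, Balanced Vertex Separator and Directed Balanced Separator within $O(\sqrt{\log n})$, the last two with relaxed balance. We show that polylogarithmically many rounds of the Lasserre hierarchy cannot improve the $\sqrt{\log n}$ in any of these bounds by more than a power of $\log\log n$. More generally, let
$$g=\frac{\sqrt{\log n/\log r}}{(\log\log n)^{16}}.$$
For large $n$ and $g\ge1$, the integrality gap after $r$ rounds is at least $2-1/g$ for Vertex Cover and at least $g$ for the other three problems. These results are unconditional.

The proof is a gap amplification theorem, so it also applies to worst-case instances. We start from the constant-factor NP-hardness of balanced cuts, shown in recent preprints of OpenAI and Bonnet, or alternatively from the Small-Set Expansion Hypothesis. We obtain hardness of approximation with $g=\sqrt{\log n}/(\log\log n)^{16}$ for these four problems and for Treewidth, unless 3SAT on formulas of size $s$ can be solved in time $2^{O(s^\delta)}$ for every $\delta>0$. Our results do not cover undirected edge cuts.

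## 1 Introduction

Semidefinite programs with triangle inequalities give the best known approximation ratios for many covering and partitioning problems. Soon after Arora, Rao and Vazirani [ARV09] found their $O(\sqrt{\log n})$ approximation for Sparsest Cut, the same ratio was obtained for 2CNF deletion and directed separators [ACMM05], and for vertex separators and treewidth [FHL08]. Karakostas [Kar09] used the method to approximate Vertex Cover within $2-\Omega(1/\sqrt{\log n})$.

The relaxations behind these algorithms lie at a constant level of the Lasserre hierarchy, and one may hope that higher levels do better. Guruswami and Sinop [GS11] obtained strong guarantees from higher levels, for several partitioning problems and for independent sets, on graphs with few extreme eigenvalues. They named CNF deletion among the problems whose upper and lower bounds are far apart, and stressed how little was known about the limits of the hierarchy.

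The lower bounds in the literature are of three kinds:

1. Integrality gaps of about the right order for the basic relaxations [HMM08, FHL08].
2. Constant integrality gaps for many Lasserre rounds [Sch08, Tul09, GSZ14].
3. Hardness for constant ratios, which now reaches $2-\varepsilon$ for Vertex Cover [OAI26a] and every constant for Treewidth [Bon26].

None of these excludes that a few more rounds replace $\sqrt{\log n}$ by $(\log n)^{0.01}$.

In this work we show that the exponent $1/2$ is the right one for all the problems above except Sparsest Cut itself. The results come from a single reduction. It turns a fixed constant gap into a gap of order $1/\varepsilon$, and it multiplies the logarithm of the instance size by only $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$.

**Perspective.** The square root in [ARV09] comes from concentration of measure. In our reduction it has the same source. The vertices of our graphs are lists of length $K$, and two large sets of lists contain members that differ in about $\sqrt K$ places. The work lies in arranging that the intended solution rarely notices such a change, even when an adversary chooses it. Vertex and directed problems allow this because they have constraints that the intended solution never violates. Undirected edge cuts have no such constraints, and we do not obtain bounds for Minimum Bisection, Uniform Sparsest Cut or Minimum Uncut.

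### 1.1 Summary of results

We consider the following problems. Here $n$ is the number of vertices or variables. For the first four, "the Lasserre hierarchy" refers to the indicated $0/1$ program.

- VERTEX COVER: minimize $\sum_u(1-z_u)$ subject to $z_uz_v=0$ for every edge $uv$.
- MINIMUM 2CNF DELETION: minimize the number of violated clauses of a 2CNF formula, written as a quadratic polynomial. Clauses may be repeated.
- BALANCED VERTEX SEPARATOR: minimize $\sum_u(1-a_u-b_u)$ subject to $a_ub_v=0$ whenever $u=v$ or $uv$ is an edge, and $\sum a_u,\sum b_u\le 2n/3$.
- DIRECTED BALANCED SEPARATOR: minimize $\sum w_{uv}z_u(1-z_v)$ subject to $n/3\le\sum z_u\le 2n/3$.
- TREEWIDTH: minimize the width of a tree decomposition.

**Theorem 1** (Integrality gaps). *Let $n$ be sufficiently large, let $r\ge2$, and suppose that*
$$g=\frac{\sqrt{\log n/\log r}}{(\log\log n)^{16}}\ \ge\ 1 .$$
*On instances with at most $n$ vertices or variables, the integrality gap of $r$ rounds of the Lasserre hierarchy is at least $2-1/g$ for Vertex Cover. It is at least $g$ for Minimum 2CNF Deletion, Balanced Vertex Separator and Directed Balanced Separator.*

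The next theorem uses one outside hardness result as a black box: the NP-hardness of balanced cuts from the preprints [OAI26b, Bon26], stated below as Theorem 15. The Small-Set Expansion Hypothesis can be used in its place. Theorem 1 depends on neither.

**Theorem 2** (Hardness, given Theorem 15). *Suppose a polynomial-time algorithm approximates Vertex Cover within $2-1/g(n)$, or one of the other four problems within $g(n)$, for all large $n$.*

1. *If $g(n)=\sqrt{\log n}/(\log\log n)^{16}$, then 3SAT on formulas of size $s$ can be solved in time $2^{O(s^\delta)}$ for every $\delta>0$.*
2. *If $g(n)=(\log n)^{1/2-\eta}$ for a constant $\eta\in(0,1/2)$, then $\mathsf{NP}\subseteq\mathsf{DTIME}(2^{\mathrm{polylog}})$.*

**Remark 1** (Relaxed balance). The known algorithms for the two separator problems return a solution with a weaker balance guarantee than the optimum they are compared to. Both theorems still hold if the integral solution may have sides of size up to $(1-c)n$, for any fixed $c\in(0,1/3]$. □

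**Remark 2** (Number of rounds). Theorem 1 gives $g=(\log n)^{1/2-o(1)}$ for all $r\le2^{(\log n)^{o(1)}}$. It says nothing for $r=n^{\Omega(1)}$. Manurangsi and Trevisan [MT18] show that a nearly linear number of rounds does improve the ratios for Vertex Cover and 2CNF deletion. We have not tried to optimize the exponent $16$. □

### 1.2 Our techniques

We work throughout with one gap problem. A bipartite graph either has two nonadjacent sets, one on each side and each of density $1/2-\varepsilon$, or it has an edge between any two sets of density $\varepsilon$. Call the first kind of object a *separation* and the second kind of graph a *disperser*.

Our main construction is the *list graph*. It starts from a lopsided separation $(A,B)$, in which $A$ has small density $p$ and $B$ has density $1-q$. A vertex consists of a list of about $1/p$ colored left vertices, together with some right vertices that we call guards. The intended color of the vertex is the color of the first entry that lies in $A$.

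A vertex has two ways to vouch that an entry does not matter. It may mark one of its own entries as silent, and an $O(\varepsilon)$ fraction of the entries are so marked. It may also present a guard adjacent to the entry, since a neighbor of $B$ is never in $A$.

For soundness we couple two large sets of lists, one position at a time. Silent entries absorb all small discrepancies, and an entropy argument leaves only $\widetilde O(1/\varepsilon)$ positions to be covered by guards. The intended solution needs all guards to be in $B$, which fails with probability $\widetilde O(q/\varepsilon)$. So $q\approx\varepsilon^2$ suffices.

The lists have length $\widetilde O(\varepsilon^{-2})$ only if $p$ is about as large as $q$. Two threshold products give such a separation from a gap of quality $1/\mathrm{polylog}(1/\varepsilon)$. Each round of the construction therefore improves the gap exponentially, and the last round dominates the cost.

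### 1.3 Related work on lower bounds

For Vertex Cover, Hatami, Magen and Markakis [HMM08] proved a gap of $2-O(\sqrt{\log\log n/\log n})$ for the relaxation used by Karakostas. For the Lasserre hierarchy, Schoenebeck [Sch08] obtained $7/6$ and Tulsiani [Tul09] obtained $1.36$. Hardness within $2-\varepsilon$, for constant $\varepsilon$, was shown under the Unique Games Conjecture by Khot and Regev [KR08], and without it in [OAI26a].

For vertex separators, Feige, Hajiaghayi and Lee [FHL08] showed that their relaxation has gap $\Theta(\sqrt{\log n})$. Constant-factor hardness of Treewidth was proved under the Small-Set Expansion Hypothesis in [WAPL14]. Bonnet [Bon26] removed the hypothesis by taking Cartesian powers of the instances of [OAI26b]. Our Lemma 16 uses a product for a similar purpose.

Our gap problem is the Balanced Biclique problem in the complement graph. Feige [Fei02] connected bicliques to random constraint satisfaction, and our starting instance follows his idea. Manurangsi [Man17] derived the $1/2-\varepsilon$ versus $\varepsilon$ gap, for constant $\varepsilon$, from the Small-Set Expansion Hypothesis. The position-by-position coupling is Marton's [Mar86], and the link between vertex expansion and concentration in products appears in [BHT00]. The list graph and the use of the coupling to choose guards are, to our knowledge, new.

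### 1.4 Organization

Section 2 contains definitions. Section 3 states the amplification theorem, introduces the list graph, and works out the case of Vertex Cover. Section 4 treats the other problems and proves Theorem 1, and Section 5 proves Theorem 2. The amplification theorem is proved in Section 6.

## 2 Separations and the Lasserre hierarchy

Logarithms are to base $2$, except for $\ln$. We write $\mu$ for the uniform measure on a finite set and call $\mu(S)$ the *density* of $S$.

A bipartite graph is a triple $H=(X,Y,\sim)$. Its *size* is $\max(|X|,|Y|)$, which we assume is at least $2$. A *looped graph* is an undirected graph on a set $V$ with a loop at every vertex. We also regard it as the bipartite graph $(V,V,\sim)$.

**Definition 3** (Separations). A *separation* of $H$ with densities $(\alpha,\beta)$ is a pair $A\subseteq X$, $B\subseteq Y$ with no edge between them, where $\mu(A)=\alpha$ and $\mu(B)=\beta$.

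- The separation is *$\varepsilon$-balanced* if $\alpha,\beta\ge1/2-\varepsilon$.
- $H$ is a *$(\sigma,\tau)$-disperser* if no separation has $\alpha\ge\sigma$ and $\beta\ge\tau$. An *$\varepsilon$-disperser* is an $(\varepsilon,\varepsilon)$-disperser.
- A looped graph is a *$\theta$-expander* if every separation satisfies $1-\alpha-\beta\ge\theta\min(\alpha,\beta)$.

**Definition 4** (Threshold product). The graph $H^{d,\Delta}$ has sides $X^d$ and $Y^d$. Tuples $x$ and $y$ are adjacent if $x_i\sim y_i$ for all but at most $\Delta$ coordinates $i$.

**Definition 5** (Pseudo-solutions). A *pseudo-solution of degree $D$* to a system of polynomial equations in $0/1$ variables is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $D$ such that
$$\widetilde{\mathbb E}[1]=1,\qquad \widetilde{\mathbb E}[h^2]\ge0,\qquad \widetilde{\mathbb E}[hf]=0$$
whenever the degrees permit. Here $f=0$ ranges over the equations of the system and the equations $z^2-z=0$.

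A *pseudo-separation* of $H$ with densities $(\alpha,\beta)\in[0,1]^2$ is a pseudo-solution to
$$A_xB_y=0\quad(x\sim y),\qquad \mathbb E_{x\in X}A_x=\alpha,\qquad \mathbb E_{y\in Y}B_y=\beta .$$

A pseudo-solution of degree $2r+2$ gives a feasible solution to $r$ rounds of the Lasserre hierarchy [Las02]. If it satisfies an equation $\sum z_u=t$, then it also satisfies the lifted form of any inequality on $\sum z_u$ that $t$ satisfies.

The next lemma lets us argue about true separations only.

**Lemma 6** (Local rules). *Suppose each side of $H'$ is the Cartesian product of a finite set of tags with at most $m$ factors, each equal to $X$ or $Y$. Suppose a rule maps every separation $(A,B)$ of $H$ to a separation $(A',B')$ of $H'$. Assume that the membership of a tuple depends only on its tag, on which of its $X$-coordinates lie in $A$, and on which of its $Y$-coordinates lie in $B$.*

*Then the densities of $(A',B')$ are fixed polynomials in the densities of $(A,B)$. A pseudo-separation of $H$ of degree $D$ yields one of $H'$ of degree $\lfloor D/m\rfloor$, with densities given by the same polynomials.*

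*Proof.* Write the membership of a tuple as a multilinear polynomial in its at most $m$ input bits, and substitute the variables $A_x,B_y$ for these bits. Composing $\widetilde{\mathbb E}$ with this substitution preserves normalization and positivity. It remains to show that each new equation of degree $e$ becomes a combination of old equations of degree at most $em$. This is clear for the Boolean equations.

Let $u\sim v$ in $H'$. Modulo the Boolean equations, $A'_uB'_v$ is a sum of indicator polynomials of assignments to at most $2m$ variables. Each of these assignments sets $A_x=B_y=1$ for some edge $x\sim y$. Otherwise it would extend by zeros to a separation of $H$ with $u\in A'$ and $v\in B'$. So each indicator is a multiple of some $A_xB_y$.

Finally, the coordinates of a random tuple are independent. By multilinearity, $\mathbb E_uA'_u=F(\mathbb E_xA_x,\mathbb E_yB_y)$ for a polynomial $F$ of degree at most $m$. Its difference from $F(\alpha,\beta)$ is a combination of $\mathbb E_xA_x-\alpha$ and $\mathbb E_yB_y-\beta$ of degree at most $m$. The same holds for $B'$. □

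## 3 Case Study: Vertex Cover

### 3.1 Main theorem on gap amplification

**Theorem 7** (Gap amplification). *There is an integer $\ell_0\ge3$ such that the following holds with $\varepsilon_0=2^{-\ell_0}$. Let $\ell>\ell_0$ be an integer, $\varepsilon=2^{-\ell}$ and $m=\ell^{30}/\varepsilon^2$.*

*Given a bipartite graph $H$ of size $N$, one can construct in time $N^{O(m)}$ a looped graph $G$ on $n$ vertices, where $2^{1/\varepsilon}\le n\le N^m$, and an automorphism $u\mapsto\bar u$ of order two, with these properties.*

1. *If $H$ is an $\varepsilon_0$-disperser, then $G$ is an $\varepsilon$-disperser.*
2. *If $H$ has an $\varepsilon_0$-balanced separation, then $G$ has pairwise nonadjacent sets $V_c$ of equal size, for $c\in\{\pm1,\dots,\pm\frac1{2\varepsilon}\}$. They cover at least $(1-\varepsilon)n$ vertices, and $u\in V_c$ if and only if $\bar u\in V_{-c}$.*
3. *If $H$ has an $\varepsilon_0$-balanced pseudo-separation of degree $D$, then for some $\alpha\in[\frac{1-\varepsilon}2,\frac12]$ the system*
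$$P_uP_{\bar v}=0\quad(u\sim v),\qquad \sum_uP_u=\alpha n\tag{1}$$
*has a pseudo-solution of degree $\lfloor D/m\rfloor$.*

In the situation of item 2, the indicator of $\bigcup_{c>0}V_c$ is a true solution of (1). References to (1) always assume $\alpha\in[\frac{1-\varepsilon}2,\frac12]$.

### 3.2 The list graph

Fix integers $\ell\ge3$ and $K\ge1$, and put
$$\varepsilon=2^{-\ell},\qquad M=\frac4\varepsilon,\qquad L=8M\ell,\qquad \sigma=\frac{\varepsilon}{10K},\qquad\tau=\frac{\varepsilon}{4L}=\frac{\varepsilon^2}{128\ell}.\tag{2}$$

**Definition 8** (List graph). Let $H=(X,Y,\sim)$. An *entry* is a triple $(x,c,j)$ with a *point* $x\in X$, a *color* $c\in\{\pm1,\dots,\pm\frac1{2\varepsilon}\}$, and $j\in[M]$. It is *silent* if $j=1$ and *active* otherwise. Two entries are *compatible* if one of the following holds:

- they are equal;
- they have the same point and at least one of them is silent;
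- both are silent.

A vertex of $\mathrm{List}_{\ell,K}(H)$ is a tuple $u=(e_1,\dots,e_K;\,y_1,\dots,y_L)$ of $K$ entries and $L$ *guards* $y_t\in Y$. Write $x_i$ for the point of $e_i$. Vertices $u,u'$ are adjacent if, at every position $i$, one of the following holds:

- $e_i$ and $e_i'$ are compatible;
- $x_i$ is adjacent in $H$ to some guard of $u'$, and $x_i'$ is adjacent in $H$ to some guard of $u$.

The vertex $\bar u$ is obtained from $u$ by negating all colors.

This is a looped graph, and $u\mapsto\bar u$ is an automorphism of order two.

Given a separation $(A,B)$ of $H$, we put $u$ in $V_c$ if all guards of $u$ lie in $B$, some point of $u$ lies in $A$, and the first entry whose point lies in $A$ is active and has color $c$. Clearly $u\in V_c$ if and only if $\bar u\in V_{-c}$.

**Lemma 9** (Completeness). *The sets $V_c$ are pairwise nonadjacent. If $(A,B)$ has densities $(\alpha,\beta)$, then each $V_c$ has density*
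$$\varepsilon\,(1-1/M)\,\bigl(1-(1-\alpha)^K\bigr)\,\beta^L .$$
*If $\alpha\ge\ell/K$ and $\beta\ge1-\tau$, these densities sum to at least $1-\varepsilon$.*

*Proof.* Let $u\in V_c$ and $u'\in V_{c'}$ be adjacent. Let $i$ be the first position at which either list has a point in $A$, say $x_i\in A$. Then $e_i$ is active.

The guards of $u'$ lie in $B$, so none is adjacent to $x_i$. Hence $e_i$ and $e_i'$ are compatible, which forces $x_i'=x_i$. Thus $e_i'$ is the first entry of $u'$ with a point in $A$, and it is active too. Compatible active entries are equal, so $c=c'$.

The formula for the density follows from independence. Under the stated bounds, the uncovered fraction is at most
$$1/M+e^{-\ell}+L\tau\le\varepsilon/4+\varepsilon/2+\varepsilon/4. \qquad\square$$

The rule $(A,B)\mapsto(\bigcup_{c>0}V_c,\bigcup_{c<0}V_c)$ satisfies the hypotheses of Lemma 6 with $m=K+L$. The polynomial substituted for $B'_u$ is the one substituted for $A'_{\bar u}$. So, under the density bounds of Lemma 9, a pseudo-separation of $H$ yields a pseudo-solution of (1).

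The following theorem is the heart of the paper. We prove it in Section 6.2.

**Theorem 10** (Soundness). *If $H$ is a $(\sigma,\tau)$-disperser, then $\mathrm{List}_{\ell,K}(H)$ is an $\varepsilon$-disperser.*

### 3.3 A constant gap from random constraints

Let $Q\ge3$ be a prime. A *random constraint* on variables $1,\dots,N$ over $\mathbb F_Q$ consists of a uniformly random tuple $(v_t)_{t\in\mathbb F_Q}$ of distinct variables and independent uniform shifts $s_t\in\mathbb F_Q$. Its $Q^2$ satisfying assignments are $v_t\mapsto a+bt+s_t$, for $a,b\in\mathbb F_Q$. They form a coset of a linear code of dual distance $3$, so the following result applies.

**Theorem 11** (Tulsiani [Tul09], extending [Sch08]). *For every such $Q$ and every sufficiently large constant $\Gamma$, a system of $\Gamma N$ independent random constraints has, with probability $1-o(1)$, a perfect Lasserre solution of $\Omega(N)$ rounds. That is, there is a pseudo-solution of degree $\Omega(N)$ to the equations $\sum_bz_{v,b}=1$, one for each variable $v$, and $\sum_\phi\prod_tz_{v_t,\phi(v_t)}=1$, one for each constraint. The last sum is over the satisfying assignments $\phi$.*

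**Lemma 12.** *For all large $N$ there is an $\varepsilon_0$-disperser of size $N^{O(1)}$ with an $\varepsilon_0$-balanced pseudo-separation of degree $\Omega(N)$.*

*Proof.* Use (2) with $\ell=\ell_0$ and $K=\ell_0Q^2$. Then $\tau$ does not depend on $Q$, and $\sigma=\Theta(Q^{-2})$. So we can fix a prime $Q\ge1/\tau$ with $(1-\tau)^Q\le\sigma/4$.

Take $\Gamma N$ random constraints. Let $X$ consist of the pairs of a constraint and one of its satisfying assignments, and let $Y=[N]\times\mathbb F_Q$. Join each assignment to its $Q$ variable–value pairs, and call this graph $H$.

Fix $T\subseteq Y$ of density at least $\tau$. For each $(a,b)$, the corresponding assignment of a random constraint avoids $T$ with probability at most $(1-\tau)^Q+o(1)\le\sigma/2$. By Hoeffding's inequality, the probability that a $\sigma$ fraction of $X$ avoids $T$ is at most $\exp(-\sigma^2\Gamma N/2)$. There are at most $2^{QN}$ sets $T$. Hence, for a large constant $\Gamma$, the graph $H$ is a $(\sigma,\tau)$-disperser with probability $1-o(1)$.

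In Theorem 11, substitute $A_\phi=\prod_tz_{v_t,\phi(v_t)}$ and $B_{v,b}=1-z_{v,b}$. This gives a pseudo-separation of degree $\Omega(N)$ with densities $Q^{-2}=\ell_0/K$ and $1-1/Q\ge1-\tau$. By Lemmas 6 and 9 and Theorem 10, the graph $\mathrm{List}_{\ell_0,K}(H)$ has the required properties. □

### 3.4 From separations to vertex covers

Given $G$ from Theorem 7, define a simple graph $G^*$ on $V(G)\times[1/\varepsilon]$. Distinct vertices $(u,i)$ and $(v,j)$ are adjacent if $u\sim\bar v$.

**Lemma 13.** *A solution of (1) gives a vertex cover of $G^*$ of density at most $(1+\varepsilon)/2$. A pseudo-solution of (1) gives a pseudo-solution of the Vertex Cover program with the same degree and the same bound on its value. If $G$ is an $\varepsilon$-disperser, then every vertex cover of $G^*$ has density more than $1-2\varepsilon$.*

*Proof.* For the first two claims, set $z_{(u,i)}=P_u$.

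For the last, let $I$ be independent in $G^*$, and let $S$ be the set of $u$ that have at least two copies in $I$. Any $u,v\in S$, equal or not, have distinct copies in $I$, so $u\not\sim\bar v$. Thus $(S,\{\bar v:v\in S\})$ is a separation, and $\mu(S)<\varepsilon$. It follows that $\mu(I)\le\mu(S)+\varepsilon<2\varepsilon$. □

The ratio between the two bounds is at least $2-6\varepsilon$.

## 4 Gaps for 2CNF Deletion and Graph Partitioning

Fix the balance constant $c\in(0,1/3]$ of Remark 1.

**Lemma 14.** *Given $G$ from Theorem 7, one can construct in polynomial time instances of Minimum 2CNF Deletion, Balanced Vertex Separator and Directed Balanced Separator, with at most $2n$ variables or vertices, such that:*

1. *A solution of (1) gives a solution of value at most $\varepsilon n$. The same holds for pseudo-solutions, with no loss in degree.*
2. *If $G$ is an $\varepsilon$-disperser, then every solution has value at least $(c-\varepsilon)n$, even with relaxed balance.*

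*Moreover, $G$ has treewidth at most $2\varepsilon n$ in the situation of Theorem 7(2), and at least $(1/3-\varepsilon)n-1$ if it is an $\varepsilon$-disperser.*

*Proof.* Since $G$ has loops, (1) includes $P_uP_{\bar u}=0$. In each of the first three cases below, the objective reduces to
$$\sum_u(1-P_u-P_{\bar u})=(1-2\alpha)n\le\varepsilon n .$$

*2CNF deletion.* Take the clause $P_u\vee P_{\bar u}$ once for each $u$, and the clause $\neg P_u\vee\neg P_{\bar v}$ with multiplicity $n$ for each $u\sim v$. Item 1 is immediate.

For item 2 we may assume that no repeated clause is violated. Then the set $S$ of true variables and its image under $u\mapsto\bar u$ form a separation. So $\mu(S)<\varepsilon$, and at least $(1-2\varepsilon)n$ clauses are violated.

*Vertex separator.* Use $G$ without its loops, and set $a_u=P_u$ and $b_u=P_{\bar u}$. Both sides have size $\alpha n\le n/2$.

In a disperser, one side of any separation has fewer than $\varepsilon n$ vertices. The other has at most $(1-c)n$, so at least $(c-\varepsilon)n$ vertices are removed.

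*Directed separator.* Split each $u$ into $u^{\rm in}$ and $u^{\rm out}$. Add an arc $u^{\rm in}\to u^{\rm out}$ of weight $1$, and an arc $u^{\rm out}\to v^{\rm in}$ of weight $n$ whenever $u\sim v$. Setting $z_{u^{\rm out}}=P_u$ and $z_{u^{\rm in}}=1-P_{\bar u}$ gives an exact bisection that no heavy arc leaves.

Conversely, suppose no heavy arc leaves $S$. Then $A=\{u:u^{\rm out}\in S\}$ and $B=\{v:v^{\rm in}\notin S\}$ form a separation. The weight leaving $S$ is $|Z|$, where $Z=V(G)\setminus(A\cup B)$. The two sides of the cut have sizes $2|A|+|Z|$ and $2|B|+|Z|$, and both are at least $2cn$. In a disperser this gives $|Z|\ge2(c-\varepsilon)n$.

*Treewidth.* Let $Z$ be the set of vertices in no color class. The bags consisting of $Z$ and one color class form a path decomposition with bags of size at most $2\varepsilon n$. In the other direction, a graph of treewidth $w$ has a separator of size at most $w+1$ with both sides of size at most $2n/3$. □

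*Proof of Theorem 1.* Let $C_0\ge2^{\ell_0+1}$ be a large constant depending on $c$. Choose $\varepsilon=2^{-\ell}$ with $C_0g\le1/\varepsilon<2C_0g$. For large $n$ we have $\ell\le\log\log n$.

Let $m=\ell^{30}/\varepsilon^2$. Take the graph of Lemma 12 with $N=O(rm)$ large enough that its pseudo-separation has degree at least $(2r+2)m$. Apply Theorem 7, followed by Lemma 13 or Lemma 14.

The resulting gaps are at least $2-6\varepsilon\ge2-1/g$ and $(c-\varepsilon)/\varepsilon\ge g$. The logarithm of the number of vertices or variables is
$$O(m\log(rm))=O(\ell^{31}g^2\log r)=O(\log n/\log\log n),$$
which is less than $\log n$ for large $n$. □

## 5 Hardness of Approximation

We use the reduction to Uniform Sparsest Cut of [OAI26b]. Bonnet [Bon26, Lemma 3] extracts from it a balanced cut in the satisfiable case and a constant bound on the total weight. We rescale the weights and state only the features that we need.

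**Theorem 15** ([OAI26b, Bon26]). *For every $C$ there are constants $\pi_0>0$ and $W$, and a polynomial-time reduction from 3SAT to graphs on a vertex set $V$ with nonnegative rational edge weights $w$ of total weight at most $W$, such that:*

- *if the formula is satisfiable, some $U\subseteq V$ with $\pi_0\le\mu(U)\le1/2$ has $w(U,V\setminus U)\le\mu(U)$;*
- *otherwise, every $U\subseteq V$ with $\mu(U)\le1/2$ has $w(U,V\setminus U)\ge C\mu(U)$.*

**Lemma 16.** *There is a polynomial-time map from 3CNF formulas to lists of $O(1)$ bipartite graphs with the following properties. If the formula is satisfiable, one of the graphs has an $\varepsilon_0$-balanced separation. Otherwise all of them are $\varepsilon_0$-dispersers.*

*Proof.* Apply Theorem 15 with a constant $C\ge8$ that is large in terms of $\varepsilon_0$. We may assume that $C$, $W$ and $1/\pi_0$ are integers and that $W\ge C$. We may also assume that the weights have a common denominator of polynomial size. To arrange this, start from the gap $2C$, round the weights up to multiples of $\pi_0/|V|^2$, and halve them.

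Put $\kappa=\pi_0/C$ and $\theta=\kappa C/W\le1$. Draw a random subset of $V$, called a *cell*, as follows:

- each edge $e$ is drawn with probability $\kappa w_e/W$;
- the whole set $V$ is drawn with probability $\theta\kappa$;
- otherwise we draw a uniformly random singleton.

By repeating cells, we make this the uniform distribution on a set of polynomial size. Let $J$ be the looped graph in which two cells are adjacent if they intersect. With $\Delta=\lceil4\ln(1/\varepsilon_0)/\theta\rceil$, we output $J^{d,\Delta}$ for every $d\le\lceil C/(\pi_0\theta^2)\rceil$.

*Unsatisfiable case.* Let $(E,F)$ be a separation of $J$ with both parts nonempty. There is a nonempty proper subset $U\subset V$ that contains all cells of $E$ and is disjoint from all cells of $F$. By symmetry assume $\mu(U)\le1/2$. Then $\mu(E)\le\mu(U)+\kappa$. The cells that meet both $U$ and its complement belong to neither part, and their density is at least
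$$\kappa C\mu(U)/W+\theta\kappa=\theta(\mu(U)+\kappa).$$

So $J$ is a $\theta$-expander. By Lemma 18(1) below, any two sets of $d$-tuples of density at least $\varepsilon_0$ contain tuples that are adjacent in all but at most $\Delta$ coordinates.

*Satisfiable case.* Let $U$ be the promised set, put $\pi=\mu(U)$, and take $d=\lceil C/(\pi\theta^2)\rceil$. For a tuple of cells, let $N_1$ count the cells inside $U$, and let $N_2$ count those that meet both $U$ and its complement. Let $h$ be a median of $N_1$, and set
$$A=\{N_1\ge h\},\qquad B=\{N_1+N_2<h-\Delta\}.$$
A tuple in $A$ and a tuple in $B$ have disjoint cells in more than $\Delta$ coordinates. So this is a separation, and $\mu(A)\ge1/2$.

A cell is counted by $N_2$ with probability at most $\kappa\pi/W+\theta\kappa\le2\theta\pi/C$. Hence $\mathbb EN_2\le4/\theta$. With $t=8/(\varepsilon_0\theta)$ we get $\Pr[N_2>t]\le\varepsilon_0/2$.

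A cell lies inside $U$ with probability between $\pi/2$ and $3/4$. So the binomial variable $N_1$ takes each value with probability $O(1/\sqrt{\pi d})=O(\theta/\sqrt C)$. Therefore
$$\mu(B)\ge\frac12-\frac{\varepsilon_0}2-O\!\left(\frac{(\Delta+t+1)\theta}{\sqrt C}\right)=\frac12-\frac{\varepsilon_0}2-O\!\left(\frac1{\varepsilon_0\sqrt C}\right).$$
The implied constants are absolute, so this is at least $1/2-\varepsilon_0$ for large $C$. □

**Remark 3.** Under the Small-Set Expansion Hypothesis, Manurangsi [Man17] shows that for every $\delta>0$ it is NP-hard to distinguish bipartite graphs with a biclique of density $1/2-\delta$ on both sides from those with no biclique of density $\delta$ on both sides. Complementing the graph gives Lemma 16 without Theorem 15. □

*Proof of Theorem 2.* Given a formula of size $s$, apply Lemma 16, then Theorem 7, then Lemma 13 or Lemma 14. This produces $O(1)$ instances in time $2^{O(\Lambda)}$, where $\Lambda=\ell^{30}\varepsilon^{-2}\log s$. Their sizes satisfy $1/\varepsilon\le\log n\le O(\Lambda)$. If $g(n)=o(1/\varepsilon)$, then running the assumed algorithm on these instances decides the formula.

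For item 1, fix $\delta>0$ and take $1/\varepsilon=\Theta(s^{\delta/3})$. Then $\log s=O_\delta(\ell)$ and $\log\log n\ge\ell$. So
$$g(n)=O_\delta(\ell^{15.5-16}/\varepsilon)=o(1/\varepsilon),$$
and the total time is $2^{O(s^\delta)}$.

For item 2, take $1/\varepsilon=\Theta((\log s)^{1/\eta})$. Then $\Lambda=O(\ell^{30}\varepsilon^{-2-\eta})$, which is polylogarithmic in $s$. Since $(2+\eta)(1/2-\eta)<1$, we again have $g(n)=o(1/\varepsilon)$. □

## 6 The Main Construction and Its Analysis

### 6.1 Simple lemmas about couplings

Let $\Omega$ be the vertex set of a $\theta$-expander, where $0<\theta\le1$. For a distribution $p$ on $\Omega$, let $\mathrm D(p)$ be its relative entropy with respect to $\mu$, in nats.

**Lemma 17.** *For any distributions $p,p'$ on $\Omega$, there is a nonnegative measure on adjacent pairs whose marginals are pointwise at most $p$ and $p'$, and whose total mass is $1-\delta$ for some $\delta\le\frac2\theta(\mathrm D(p)+\mathrm D(p'))$.*

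*Proof.* By the max-flow min-cut theorem, the least possible $\delta$ is the maximum of $p(E)+p'(F)-1$ over separations $(E,F)$. By symmetry assume $\mu(E)\le\mu(F)$. Let $F^c=\Omega\setminus F$. Expansion gives $\mu(F^c)\ge(1+\theta)\mu(E)$.

We use the inequality $\mathbb E_p\phi\le\mathrm D(p)+\ln\mathbb E_\mu e^\phi$. With $\lambda=\ln(1+\theta)\ge\theta/2$, it gives
$$\lambda\,p(E)\le\mathrm D(p)+\theta\mu(E),$$
$$-\lambda\,p'(F^c)\le\mathrm D(p')-\frac\theta{1+\theta}\mu(F^c)\le\mathrm D(p')-\theta\mu(E).$$
Adding the two lines proves the lemma. □

Let $S,S'\subseteq\Omega^K$ be nonempty. We generate $e\in S$ and $e'\in S'$ as follows.

---

**Coupling procedure.** For $i=1,\dots,K$:

1. Let $p_i$ be the law of coordinate $i$ of a uniform element of $S$, conditioned on having the prefix $e_{<i}$. Define $p_i'$ from $S'$ and $e'_{<i}$ in the same way.
2. Take the measure of Lemma 17 for $p_i,p_i'$, of mass $1-\delta_i$. Let $h_i\le p_i$ and $h_i'\le p_i'$ be the leftover marginals, each of mass $\delta_i$.
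3. With probability $1-\delta_i$, draw $(e_i,e_i')$ from the normalized measure. Otherwise call position $i$ *broken*, and draw $e_i$ from $h_i/\delta_i$ and $e_i'$ from $h_i'/\delta_i$, independently.

---

At every unbroken position, $e_i$ and $e_i'$ are adjacent.

**Lemma 18.** *The procedure has the following properties.*

1. *The expected number of broken positions is at most $\frac2\theta\left(\ln\frac1{\mu(S)}+\ln\frac1{\mu(S')}\right)$.*
2. *Let $R\subseteq\Omega$ be a set of density at most $\sigma$ that is determined by the history before step $i$ together with the whole of $e$. Then*
$$\Pr[i\text{ is broken and }e_i'\in R]\le\sigma/\mu(S').$$
*The same holds with the two sides exchanged.*

*Proof.* Given the entire history before step $i$, the law of $e_i$ is $p_i$. Hence, after any step and given the history so far, the rest of $e$ is a uniformly random completion of its prefix within $S$. In particular $e$ is uniform in $S$, and likewise $e'$ is uniform in $S'$. The chain rule gives $\sum_i\mathbb E\,\mathrm D(p_i)=\ln(1/\mu(S))$, and similarly for $S'$. Item 1 now follows from Lemma 17.

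For item 2, condition on the history before step $i$ and on $i$ being broken. Then $e_i'$ is independent of $e_i$. By the previous paragraph, the law of $e_{>i}$ given the outcome of step $i$ depends only on $e_{\le i}$. So $e_i'$ is independent of the whole of $e$, and hence of $R$.

Let $f'$ be the fraction of all completions of $e'_{<i}$ that lie in $S'$. Then $h_i'\le p_i'\le\mu/f'$ pointwise. Given the history before step $i$, the event in question therefore has probability at most
$$\delta_i\cdot\frac{\sigma/f'}{\delta_i}=\frac\sigma{f'}.$$
A prefix $e'_{<i}$ occurs with probability $f'/(\mu(S')|\Omega|^{i-1})$. So $\mathbb E[1/f']\le1/\mu(S')$, which proves the claim. □

### 6.2 Soundness of the list graph

*Proof of Theorem 10.* Let $\Omega$ be the set of entries, with compatibility as adjacency. We first check that this is a $(1/M)$-expander. Let $(E,F)$ be a separation. Any two silent entries are compatible, so one of the parts, say $E$, has no silent entry. The silent entries that share a point with a member of $E$ then lie in neither part. Their density is at least $\mu(E)/M$, as required.

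Now let $I,I'$ be sets of vertices of the list graph, each of density at least $\varepsilon$. For $e\in\Omega^K$, let $I_e\subseteq Y^L$ be the set of guard tuples that complete $e$ to a member of $I$. Put
$$S=\{e:\mu(I_e)\ge\varepsilon/2\},$$
and define $I'_{e'}$ and $S'$ in the same way. By averaging, $S$ and $S'$ have density at least $\varepsilon/2$.

Run the coupling procedure on $S,S'$. By Lemma 18(1), the expected number of broken positions is at most $4M\ln(2/\varepsilon)\le4M\ell=L/2$. So there are more than $L$ of them with probability at most $1/2$.

*Choosing guards.* We scan the positions in order and choose one guard for $e$ at each of the first $L$ broken positions. Suppose guards $y_1,\dots,y_t$, with $t<L$, were chosen before position $i$. Let $\rho$ be the fraction of their completions that lie in $I_e$. We maintain
$$\rho\ge\varepsilon/2-t\tau\ge\varepsilon/4.$$

Let $T_i$ be the set of $y\in Y$ for which this fraction is at least $\rho-\tau$ after appending $y$. Since $\rho\le\mu(T_i)+(\rho-\tau)$, we have $\mu(T_i)\ge\tau$. Let $R_i$ be the set of entries whose point has no neighbor in $T_i$. As $H$ is a $(\sigma,\tau)$-disperser, $\mu(R_i)<\sigma$.

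If $i$ is broken and $e_i'\notin R_i$, let $y_{t+1}$ be the first neighbor of $x_i'$ in $T_i$, in some fixed order. If $i$ is broken and $e_i'\in R_i$, we are *stuck*. Once we are stuck or have chosen $L$ guards, we choose no more and set all later $R_i$ to be empty.

The set $R_i$ is determined by $e$ and the history before step $i$. By Lemma 18(2), we get stuck with probability at most
$$K\cdot\frac{\sigma}{\varepsilon/2}=\frac15 .$$
We choose guards for $e'$ symmetrically, with the same bound.

Since $1/2+1/5+1/5<1$, there is an outcome with at most $L$ broken positions in which neither side is stuck. Both fractions of good completions are still positive, so we can complete the guards to obtain $u\in I$ and $u'\in I'$. At unbroken positions their entries are compatible. At broken positions each point is adjacent to a guard of the other vertex. Thus $u\sim u'$. □

### 6.3 Threshold products

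**Lemma 19.** *Let $H$ be a bipartite graph.*

1. *Let $(A,B)$ be a separation of $H$ and let $s+t>d+\Delta$. The tuples with at least $s$ coordinates in $A$ and the tuples with at least $t$ coordinates in $B$ form a separation of $H^{d,\Delta}$.*
2. *If $H$ is a $\delta$-disperser, $2d\delta\le1$ and $\gamma^2>4(2d\delta)^{\Delta+1}$, then $H^{d,\Delta}$ is a $\gamma$-disperser.*

*Proof.* In item 1, two such tuples have more than $\Delta$ coordinates with $x_i\in A$ and $y_i\in B$.

For item 2, let $S\subseteq X^d$ and $S'\subseteq Y^d$ have density at least $\gamma$. We fix coordinates one at a time. Let $f$ and $f'$ be the fractions of completions of the current prefixes that lie in $S$ and $S'$. Call a value for the next coordinate *good* if it keeps at least a $1-\frac1{2d}$ share of the corresponding fraction.

If the good values have density at least $\delta$ on both sides, choose an adjacent pair of good values. Otherwise, choose on each side a value that maximizes the fraction, and call the step *exceptional*. In such a step neither fraction decreases. On a side with few good values, the maximum $f_{\max}$ satisfies
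$$f\le\delta f_{\max}+\left(1-\tfrac1{2d}\right)f,$$
so that fraction grows by a factor of at least $1/(2d\delta)$.

Both fractions stay positive, so they end at $1$ and the two tuples lie in $S$ and $S'$. Suppose there were $b$ exceptional steps. Since $(1-\frac1{2d})^{2d}\ge\frac14$, we have
$$1\ge\tfrac14\gamma^2(2d\delta)^{-b}.$$
Hence $b\le\Delta$, and the tuples are adjacent. □

The rule in item 1 satisfies the hypotheses of Lemma 6 with $m=d$.

### 6.4 Amplifying the gap

**Lemma 20** (One round). *For every sufficiently large $\ell$, the conclusions of Theorem 7 hold with $\varepsilon_0$ replaced by $\ell^{-7}$ and with $m$ replaced by $O(\ell^8/\varepsilon^2)$.*

*Proof.* Let $\delta=\ell^{-7}$, and let $M,L,\tau$ be as in (2). Let $k$ be the integer with $\tau/4<2^{-k}\le\tau/2$. For large $\ell$ we have $k\le3\ell$. We apply three constructions in turn.

*Step 1: majority.* Let $H_1=H^{d,\Delta}$, with $d=\ell^5$ and $\Delta=20\ell$. Since $2d\delta\le1/2$, Lemma 19(2) shows that $H_1$ is an $\varepsilon^9$-disperser if $H$ is a $\delta$-disperser.

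Given a $\delta$-balanced separation, use $s=t=\lfloor(d+\Delta)/2\rfloor+1$ in Lemma 19(1). We compare with $d$ fair coins, whose sum takes each value with probability at most $1/\sqrt d$. Both new densities are at least
$$\frac12-\frac{\Delta+1}{2\sqrt d}-d\delta=\frac12-O(\ell^{-3/2})\ge\frac12-\frac1{4k}.$$

*Step 2: conjunction.* Let $H_2=H_1^{k,0}$. Since $\varepsilon^8>8k\varepsilon^9$, the graph $H_2$ is an $\varepsilon^4$-disperser if $H_1$ is an $\varepsilon^9$-disperser.

For the separation, use $s=k$ and $t=1$. The new densities satisfy
$$\alpha\ge2^{-k}\left(1-\tfrac1{2k}\right)^k\ge\frac\tau8,\qquad 1-\beta\le2^{-k}\left(1+\tfrac1{2k}\right)^k\le\tau .$$

*Step 3: lists.* Let $K=8\ell/\tau=1024\ell^2/\varepsilon^2$ and $G=\mathrm{List}_{\ell,K}(H_2)$. For large $\ell$, both $\sigma$ and $\tau$ are at least $\varepsilon^4$. So Theorem 10 gives item 1 of Theorem 7. Since $\alpha\ge\ell/K$ and $\beta\ge1-\tau$, Lemma 9 gives item 2.

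The estimates on densities hold for all real input densities in the stated ranges. Applying Lemma 6 at each step therefore gives item 3, with the degree divided by $dk(K+L)$.

The sides of $H_2$ have at most $N^{dk}$ vertices, and each point gives $M/\varepsilon=4^{\ell+1}\le N^{dk}$ entries. Hence
$$2^{1/\varepsilon}\le M^K\le n\le N^{2dk(K+L)},$$
and $2dk(K+L)=O(\ell^8/\varepsilon^2)$. All three graphs can be written down in time polynomial in $n$. □

*Proof of Theorem 7.* Choose $\ell_0$ so large that Lemma 20 and the inequalities below hold for all $\ell>\ell_0$.

For each $\ell$ we construct a map that sends $\varepsilon_0$-dispersers to $2^{-\ell}$-dispersers, and $\varepsilon_0$-balanced separations and pseudo-separations to $2^{-\ell}$-balanced ones. Its *cost* $m(\ell)$ bounds both the exponent of the growth in size and the factor lost in degree. Costs multiply under composition. We show by induction that $m(\ell)\le8^\ell$.

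For $\ell\le\ell_0$, use the identity map, of cost $1$. For $\ell>\ell_0$, let $\ell'=\lceil7\log\ell\rceil<\ell$. Since $2^{-\ell'}\le\ell^{-7}$, we can follow the map for $\ell'$ by Lemma 20. By induction, $m(\ell')\le8^{\ell'}\le8\ell^{21}$. Hence
$$m(\ell)\le O(\ell^84^\ell)\cdot8\ell^{21}\le\ell^{30}4^\ell\le8^\ell .$$
The bound $\ell^{30}4^\ell$ is the value of $m$ in Theorem 7. The last application of Lemma 20 supplies the automorphism and items 1–3. □
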